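# Bagging closes the gap between sequential thresholding and Bayesian sparse model discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse model discovery often runs sequentially thresholded least squares (STLS) on resampled data and lets the runs vote. It has been unclear whether the vote can recover a model that a well-tuned single run cannot. We answer this question, with sharp constants, for Gaussian libraries whose covariance has a prescribed spectrum and uniformly random eigenvectors. We show that bagging two passes of STLS over $\log^2p$ subsamples attains the information-theoretic threshold for exact recovery, even when a constant fraction of the $p$ terms is active. In contrast, every single run of backward elimination guided by the fitted coefficients pays the variance inflation of the full library, whatever its thresholds and number of passes. Bagging only one pass does not improve the threshold at all. The separation can be polynomial: for each $\nu<1/2$, there are problems that the ensemble solves from $2p$ samples and on which every single run still fails with a constant times $p^{1+\nu}$ samples. Finally, for random sparse coefficients, we prove that the ensemble is optimal on every fixed, well-conditioned library with small pairwise correlations.

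## 1 Introduction

The sparse identification of nonlinear dynamics (SINDy) [1] learns a differential equation by selecting terms from a library of candidates. Its usual solver is STLS: fit by least squares, delete the terms with small coefficients, and repeat. Ensemble SINDy [2] runs STLS on resampled data and keeps the terms that are selected often enough. Gao, Fasel, Brunton and Kutz [3] set out to explain its success on scarce and noisy data. They argued that bagging improves STLS and that it can replace the far more expensive Bayesian SINDy [4]. Their analysis leaves two questions open. Can the ensemble recover a model that no tuning of a single run recovers? Does it need more signal than a Bayesian method?

The limits of variable selection are well studied. Put $t_p=\sqrt{2\log p}$ and $t_q=\sqrt{2\log q}$. Finding $q$ nonzero normal means among $p$ requires signals of $t_p+t_q$ standard errors [5], and there are related results for regression [6, 7, 8]. Less is known about resampling. It makes the Lasso consistent under weaker design conditions [9, 10], and its power has been computed by the non-rigorous replica method [11]. We know of no earlier theorem in which bagging takes a provably suboptimal selector to the optimal threshold.

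We prove such a theorem for STLS. Let $\sigma_F$ be the standard error of a coefficient fitted with the *full* library. Let $\sigma_O\le\sigma_F$ be its standard error for an *oracle* that knows which of the other terms are active. For the random libraries of Sec. 3 with bounded condition number, we obtain the following thresholds, each exact up to a factor $1+o(1)$.

| Selector | Coefficient size needed for exact recovery |
|---|---|
| Best one-pass selector, bagged or not | $b_{\rm one}=\sigma_F(t_p+t_q)$ |
| Best single run, any number of passes | $b_{\rm run}=\max\{\sigma_Ft_q,\ b_{\rm opt}\}$ |
| Two passes with bagging | $b_{\rm opt}=\sigma_O(t_p+t_q)$ |
| Best possible estimator | $b_{\rm opt}$ |

The mechanism is as follows. The first deletions rely on the noisy full-library coefficients, and a deleted term never returns. Resampling gives every term a chance to survive the first pass, however unlucky the data. The second pass then measures each survivor as accurately as the oracle would.

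We make three contributions.

1. We prove that bagged two-pass STLS attains the optimal threshold, for random libraries (Thms. 4.1 and 5.1) and for fixed incoherent libraries (Thm. 4.3).
2. We prove a lower bound for all adaptive elimination rules based on the least-squares path, and we match it (Thm. 3.2). The gain from bagging therefore cannot be obtained by retuning.
3. We show that the sequential step is also necessary: bagging one pass gains nothing (Prop. 4.2).

Sec. 2 gives background. Secs. 3 and 4 treat single runs and ensembles, Sec. 5 makes the Bayesian comparison, and Sec. 6 works out two examples. All proofs are in the Appendix.

## 2 Background

### 2.1 Sparse identification of nonlinear dynamics

SINDy writes $\dot{\mathbf x}=\Theta(\mathbf x)\Xi$, where $\Theta$ lists the candidate functions and $\Xi$ is sparse. Each equation is a sparse linear regression, and we study this regression, as [3] does. Zhang and Schaeffer [12] proved that the STLS iteration converges. Giurcanu [13] proved an oracle property for thresholded least squares. Couvreur and Bresler [14] showed that backward elimination is exact when the noise is small enough.

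### 2.2 Variable selection and resampling

Bühlmann and Yu [15] explained bagging as a smoothing of hard decisions. Stability selection bounds the number of false selections [10, 16]. Recent work treats adaptive feature subsampling [17] and the reproducibility of bagged selectors [18].

The closest work is [3], whose Theorem 4.1 states exponential error bounds for a bagged one-pass selector. We do not use that theorem. Its proof treats the votes as independent, whereas they are independent only given the data. An inactive coefficient that is large in the full-data fit is large in nearly every replicate, and Prop. 4.2 shows the consequence.

Several of our tools are borrowed. Conditioning on part of a random rotation is standard in approximate message passing [20]. LeJeune, Javadi and Baraniuk [19] computed limiting covariances between subsampled least-squares fits, and Lemma H.4 is a coordinatewise version with a rate. The lower bound in Thm. 5.1 uses the usual independent sparse prior [5, 7]. Appendix F splits white noise off a Gaussian vector, a device also used in [24].

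## 3 Sequential thresholding in sparse regression

We observe $y=X\beta+\epsilon$ with $X\in\mathbb R^{n\times p}$, and we seek the active set $J=\{j:\beta_j\ne0\}$. Let
$$\mathcal B(q,b)=\{\beta:\ |J|\le q,\ \ |\beta_j|\ge b\text{ for all }j\in J\}.$$
All limits are taken as $p\to\infty$. Fix a small constant $c_0>0$ and a margin $\gamma\in(0,1/2)$. Unless stated otherwise, we assume the following.

**(A.1)** $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of the library.

**(A.2)** Given $\Sigma$, the rows of $X$ are independent $\mathcal N(0,\Sigma)$. Here $\Sigma=V\operatorname{diag}(\rho_1,\dots,\rho_p)V^\top$, with $V$ a Haar orthogonal matrix. The eigenvalues $0<\rho_1\le\dots\le\rho_p\le1/c_0$ are deterministic, with arithmetic mean $1$ and harmonic mean $h$.

**(A.3)** $n\ge(1+c_0)p$, $\ q\le(1-c_0)p$, and $\log q/\log p\to a\in(0,1]$.

**(A.4)** Either (i) $\rho_1\ge c_0$, or (ii) $\rho_1\ge p^{-1/2+c_0}$ and $q\le hp^{1-c_0}$.

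Case (i) allows $q$ to be proportional to $p$. Case (ii) allows the condition number to grow polynomially.

For a row $x$, let $\omega=\mathbb E\operatorname{Var}(x_{q+1}\mid x_1,\dots,x_q,\Sigma)$. It lies in $[h,1]$, is bounded away from zero, and tends to $1$ if $q=o(p)$ (Lemma H.3). The two standard errors in the table are
$$\sigma_F=\frac{\sigma}{\sqrt{(n-p)h}},\qquad \sigma_O=\frac{\sigma}{\sqrt{(n-q)\omega}}.$$

### 3.1 The two-pass estimate

*Two-pass STLS* on $m$ rows computes the full least-squares fit $\bar\beta$ and keeps $S=\{j:|\bar\beta_j|>\lambda_1\}$. It then computes the least-squares fit $\hat\beta$ on $S$ and returns $\{j\in S:|\hat\beta_j|>\lambda_2\}$. We use
$$\lambda_1=\frac{\tau\sigma}{\sqrt{(m-p)h}},\qquad \lambda_2=\Big(1+\frac\gamma2\Big)\sigma_Ot_p,\qquad \tau\to\infty,\quad\tau^2=o(\log p).\tag{1}$$

Let $J_0=J$ if $|J|>pe^{-\tau}$, and $J_0=\emptyset$ otherwise. Define the *oracle error* $\xi_j$ as the coefficient of column $j$ when the noise is regressed on the columns $J_0\cup\{j\}$, using the same $m$ rows. The second pass reproduces this error, although $S$ depends on the data and may omit active terms.

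**Lemma 3.1.** *Let $\max\{(1+c_0)p,\,c_0n\}\le m\le n$ and $\beta\in\mathcal B(q,b_{\rm opt})$. With probability at least $1-p^{-c}$:*

*(i) $\max_{j\in S}|\hat\beta_j-\beta_j-\xi_j|=o(\sigma_Ot_p)$.*

*(ii) If $m=n$, then $\max_j|\xi_j|\le\sigma_O(t_p+\gamma t_p/8)$ and $\max_{j\in J}|\xi_j|\le\sigma_O(t_q+\gamma t_p/8)$.*

### 3.2 The limit of a single run

An *elimination rule* starts from the full library. At each step it sees the least-squares coefficients and the residual sum of squares for the remaining terms. It then deletes some terms or stops. It may remember all earlier fits, use randomness, and know $\sigma,q,b$ and the eigenvalues. Its *path* is the sequence of remaining sets. This class contains STLS with any fixed or adaptive schedule of thresholds, including deletion of one term at a time.

Let $\Pi_b$ be the prior under which the $\beta_j$ independently equal $b$ or $-b$, each with probability $q/(4p)$, and otherwise equal $0$, conditioned on $|J|\le q$.

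**Theorem 3.2.**

*(i) Suppose $q\rho_1\ge p^{c_0}$ and $b\le(1-\gamma)\sigma_F\sqrt{2\log(q\rho_1)}$. If $\beta\sim\Pi_b$, then for every elimination rule,*
$$\Pr(\text{the path passes through }J)\le e^{-c\log^2p}.$$

*(ii) If $b\ge(1+\gamma)b_{\rm run}$, then two-pass STLS on all $n$ rows returns $J$ with probability at least $1-p^{-c}$, for every $\beta\in\mathcal B(q,b)$.*

In case (i) of (A.4) we have $\log(q\rho_1)\sim\log q$. Together with Thm. 5.1, this makes $b_{\rm run}$ the exact threshold for a single run.

The bound in (i) is smaller than every power of $p$. Hence it does not help to try polynomially many schedules and pick the best run and stopping time in hindsight.

## 4 Bagging sequential thresholding

### 4.1 The inclusion probability selector

> **Algorithm 1.** Input: $X,y$, subsample size $m$, ensemble size $B$, inclusion threshold $p_c$.
> 1. Draw independent uniform subsets $I_1,\dots,I_B$ of $m$ rows each.
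> 2. Run two-pass STLS on each subset.
> 3. Let $\hat\pi_j$ be the fraction of runs that return term $j$.
> 4. Output $\hat J=\{j:\hat\pi_j>p_c\}$.

This is the subsampling ensemble of [2, 3], with two thresholding passes in each replicate. We impose two conditions.

**(B.1)** $\max\{(1+c_0)p,\,c_0n\}\le m\le(1-c_0)n$.

**(B.2)** $B=p^{o(1)}$ and $\eta B/\log p\to\infty$, where $\eta=\exp(-2\tau^2/c_0)$.

Under (A.3), condition (B.1) can always be met after decreasing $c_0$.

### 4.2 Analysis of the inclusion probabilities

**Theorem 4.1.** *Assume (B.1) and (B.2), and let $b\ge(1+\gamma)b_{\rm opt}$. There are constants $k_0$ and $c>0$ such that, for every $\beta\in\mathcal B(q,b)$, with probability at least $1-p^{-c}$:*

*(i) every inactive term is returned by at most $k_0$ replicates;*

*(ii) every active term is returned by at least $\eta B/3$ replicates;*

*(iii) consequently $\hat J=J$ for all $p_c\in[k_0/B,\ \eta/4]$.*

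**Choosing the parameters.** One valid choice is $\tau=(\log\log p)^{1/3}$, $B=\lceil\log^2p\rceil$ and $p_c=1/\log p$. The cost is then $O(np^2\log^2p)$. If $q=o(p)$, then $\lambda_2$ is just above the universal threshold $\sigma\sqrt{2\log p/n}$.

**Remark.** Suppose that $b$ satisfies both Thm. 3.2(i) and Thm. 4.1, and let $\beta\sim\Pi_b$. Thm. 3.2(i) applies to each subsample. So, with high probability, every replicate returns a wrong model while the vote is exactly right.

The next result shows that the second pass is essential. A *one-pass selector* keeps the terms whose full-library coefficient exceeds a threshold in absolute value. The threshold is either common to all terms or, as in [3], inversely proportional to the column norm.

**Proposition 4.2.** *Let $\beta$ have exactly $q$ nonzero entries, all equal to $(1-\gamma)b_{\rm one}$. With probability tending to one, no one-pass selector returns $J$. The same holds after bagging $B=p^{o(1)}$ subsamples that satisfy (B.1), for all thresholds and all $p_c$ at once. On $\mathcal B(q,(1+\gamma)b_{\rm one})$, one pass without bagging succeeds with probability tending to one.*

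### 4.3 Fixed libraries

The optimality of the ensemble does not depend on rotation invariance. Replace (A.2)–(A.4) by the following conditions.

**(C.1)** $X$ is deterministic. The matrix $G=X^\top X/n$ has eigenvalues in $[c_0,1/c_0]$, and all entries of $G-I$ are at most $(\log p)^{-3}$ in absolute value.

**(C.2)** The $\beta_j$ are symmetric, mutually independent, and independent of the noise. They satisfy $\Pr(\beta_j\ne0)\le q/p$, and $|\beta_j|\ge b$ whenever $\beta_j\neq0$. Moreover $\log q/\log p\to a\in(0,1)$.

The variance inflation can still be any constant. For example, $G=I+\theta H/\sqrt p$ with $H$ a symmetric Hadamard matrix has $(G^{-1})_{jj}\to1/(1-\theta^2)$.

Here replicate $k$ is $(X,y+\epsilon^{(k)})$, where the $\epsilon^{(k)}$ are fresh copies of the noise. Since STLS depends on $y$ only through $\bar\beta$, this is the Gaussian residual bootstrap.

**Theorem 4.3.** *Assume (A.1), (C.1), (C.2) and (B.2). Use $\tau=\log\log p$, $\lambda_1=\tau\sigma/\sqrt n$ and $\lambda_2=(1+\gamma/2)\sigma t_p/\sqrt n$.*

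*(i) If $b\ge(1+\gamma)\sigma(t_p+t_q)/\sqrt n$, then the three conclusions of Thm. 4.1 hold with probability at least $1-p^{-c}$.*

*(ii) If $b\le(1-\gamma)\sigma(t_p+t_q)/\sqrt n$, then for some law satisfying (C.2), every estimator of $J$ fails with probability tending to one.*

## 5 Connection to Bayesian model discovery

**Theorem 5.1.**

*(i) If $b\le(1-\gamma)b_{\rm opt}$, there is a prior on $\mathcal B(q,b)$ under which every estimator of $J$ fails with probability tending to one. This includes the posterior mode, and it holds even if $\Sigma$ is known.*

*(ii) Under the conditions of Thm. 4.1, for every prior on $\mathcal B(q,b)$, the posterior probability of the ensemble's model $\hat J$ has expectation at least $1-p^{-c}$.*

Thus, up to a factor $1+o(1)$ in signal strength, the ensemble identifies the model whenever Bayesian selection can be guaranteed to do so on $\mathcal B(q,b)$.

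Uncertainty quantification follows in the same range. Classical confidence sets computed after refitting on $\hat J$ coincide with those computed on $J$ whenever $\hat J=J$. Their coverage is therefore within $p^{-c}$ of the nominal level, uniformly over $\mathcal B(q,b)$.

## 6 Examples

**Model 1 (few samples).** Let $\Sigma=I$ and let $q$ be proportional to $p$. Then
$$\frac{b_{\rm run}^2}{b_{\rm opt}^2}\sim\max\Big\{1,\ \frac{n-q}{4(n-p)}\Big\}.$$
Bagging lowers the recovery threshold exactly when $n$ is asymptotically below $(4p-q)/3$, and the gain is unbounded as $n/p\downarrow1$. For $q=p/2$ and $n=1.05p$, the ratios $b_{\rm one}^2:b_{\rm run}^2:b_{\rm opt}^2$ tend to $11:2.75:1$.

**Model 2 (collinear library).** Fix $\nu\in(0,1/2)$ and let $q=\lceil\sqrt p\rceil$. Let half of the eigenvalues equal $p^{-\nu}$ and the rest equal $2-p^{-\nu}$. Then $h\sim2p^{-\nu}$ and $\omega\to1$. Take $b=(1+2\gamma)\sigma(t_p+t_q)/\sqrt{2p}$. By Thm. 4.1, the ensemble succeeds on all of $\mathcal B(q,b)$ with $n=2p$. By Thm. 3.2, every elimination rule fails under $\Pi_b$ for $2p\le n\le cp^{1+\nu}$.

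## 7 Conclusion and discussion

In the models studied here, bagging helps STLS by repairing irreversible early deletions. When the variance inflation is large, neither resampling nor iteration reaches the optimal threshold alone, and together they do.

The results have several limits. We treat $\sigma,h,\omega$ as known. The guarantee is for a low inclusion threshold, and we have not analysed majority voting or resampling rows with replacement. Thm. 3.2 does not cover rules that readmit deleted terms or use further information about $X$, such as individual $t$-statistics. Extensions to $n<p$, to strongly correlated pairs of terms, and to noise in the library itself remain open.

## A Notation

Write $L=\log p$. The positive constants $c,C$ depend only on $c_0,a,\gamma$ and may change from line to line. All $o(\cdot)$ bounds are deterministic and uniform in $\beta$, and $p$ is large. The norm $\|\cdot\|$ is the Euclidean or operator norm.

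For a sample of $m$ rows, put
$$G=X^\top X/m,\qquad \delta=\bar\beta-\beta,\qquad z=G\delta=X^\top\epsilon/m,\qquad v=\frac{m}{(m-p)h}.$$
*Standard units* rescale $y$ and $\beta$ so that $\sigma^2=m$. Given $X$, we then have $\delta\sim\mathcal N(0,G^{-1})$ and $z\sim\mathcal N(0,G)$. The least-squares fit on a set $T$ is $G_{TT}^{-1}(G\bar\beta)_T$.

Under (A.2), the pair $(OGO^\top,O\delta)$ has the same law as $(G,\delta)$ for every fixed orthogonal $O$. Also $1\le v\le C/h\le C/\rho_1\le Cp^{1/2-c_0}$.

## B Proof of Lemma 3.1

We use standard units, so $\lambda_1=\tau\sqrt v$ and $\sigma_O\asymp1$. Each probabilistic claim below fails with probability at most $p^{-c}$.

**Step 1: the first pass.** The vector $\delta$ is spherically symmetric. By Lemma H.3 we can write it as a scalar $(1+o(1))\sqrt v$ times a vector $g\sim\mathcal N(0,I_p)$. We have $\|g\|_\infty\le3\sqrt L$ and $\|g_J\|^2\ge|J|/2-CL$.

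The set $S\setminus J$ contains all inactive $j$ with $|g_j|>2\tau$, and all its elements have $|g_j|>\tau/2$. Binomial concentration gives
$$p^{1-o(1)}\le|S\setminus J|\le4pe^{-\tau^2/8}.$$

Let $M=J\setminus S$ be the set of lost terms. We claim that
$$|M|\le p^{1-c},\qquad\|\beta_M\|^2\le p^{1-c}.\tag{2}$$
Each $j\in M$ has $\beta_j^2\le CvL$. In case (ii) of (A.4), the claim follows from $qv\le Cp^{1-c_0}$. In case (i), we have $v\le C$ and $|\beta_j|\ge c\sqrt L$ on $J$. So $j\in M$ forces $|g_j|\ge c\sqrt L$, and Markov's inequality gives (2).

Put $N=S\setminus J_0$, $A=S\cap J_0$ and $x=|N|/p$. Then $x\to0$. If $J_0\ne\emptyset$, we are in case (i), and
$$|N|\log(e/x)\le Cp\tau^2e^{-\tau^2/8}=o(|J_0|).$$
Each nonempty $U\in\{N,A,J_0\}$ satisfies $|U|\ge p^{1-o(1)}$ and $\|g_U\|^2\ge|U|/4$. To see the latter, use $|g_j|\ge1$ on $S\setminus J$, the lower bound on $\|g_J\|^2$, and $\|g_M\|^2\le9L|M|$.

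**Step 2: from Euclidean to coordinatewise bounds.** Each such $U$ is a function of $\delta$. Consider the orthogonal maps $O$ that act only on the coordinates in $U$ and fix $\delta$. Call $F(G,\delta)\in\mathbb R^U$ *equivariant* if $F(OGO^\top,\delta)=OF(G,\delta)$ for all of them.

By Lemma H.2, applying a Haar-random map of this kind does not change the law of $(F,\delta)$. It preserves the component of $F$ along $\delta_U$ and makes the direction of the remainder uniform. Therefore
$$\|F\|_\infty\le\|F\|\Big(\frac{\|\delta_U\|_\infty}{\|\delta_U\|}+C\sqrt{\frac L{|U|}}\Big)\le C\sqrt{\frac L{|U|}}\,\|F\|.\tag{3}$$

**Step 3: regressing the noise on $T=J_0\cup N$.** Let $K=J_0^c$ and
$$R=G_{KK}-G_{KJ_0}G_{J_0J_0}^{-1}G_{J_0K},\qquad z'=z_K-G_{KJ_0}G_{J_0J_0}^{-1}z_{J_0}.$$
If $J_0=\emptyset$, these are $G$ and $z$. In both cases $r=\operatorname{tr}R/|K|\ge c$ and $\|R\|\le C$. The oracle errors are $\xi_{J_0}=G_{J_0J_0}^{-1}z_{J_0}$ and $\xi_j=z_j'/R_{jj}$ for $j\in K$.

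The law of $R$ is invariant under conjugation, and $z'\sim\mathcal N(0,R)$ given $X$. Lemma H.1 holds for all index sets at once, so
$$\|R_{NN}-rI\|\le C\sqrt{x\log(e/x)},\qquad\|z_N'\|^2\le C|N|\log(e/x).$$
It also gives $R_{jj}=r+o(1)$ for all $j\in K$. Gaussian tails give $\|z'\|_\infty+\|\xi\|_\infty\le C\sqrt L$.

Let $f=G_{TT}^{-1}z_T$. Block inversion gives $f_N=R_{NN}^{-1}z_N'$ and $f_{J_0}=\xi_{J_0}-G_{J_0J_0}^{-1}G_{J_0N}f_N$. Hence
$$\|f_N-z_N'/r\|\le C\sqrt{x|N|}\,\log(e/x)=o(\sqrt{|N|}),$$
and, if $J_0\neq\emptyset$,
$$\|f_{J_0}-\xi_{J_0}\|\le C\|z_N'\|=o(\sqrt{|J_0|}).$$
These two vectors are equivariant for $U=N$ and $U=J_0$ respectively. By (3), $\|f-\xi_T\|_\infty=o(\sqrt L)$. In particular, $\|f\|_\infty\le C\sqrt L$.

**Step 4: the lost terms.** Let $u=\hat\beta_S-\beta_S-f_S$. If $J_0=\emptyset$, then $T=S$ and $u=G_{SS}^{-1}G_{SM}\beta_M$. Otherwise $T=S\cup M$ and the fit on $T$ is $\beta_T+f$, so $u=G_{SS}^{-1}G_{SM}(\beta_M+f_M)$.

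In both cases $\|G_{SS}^{-1}\|\le C$, by Step 3 in the first case and by (A.4)(i) in the second. Thus (2) gives $\|u\|^2\le p^{1-c}$. The vectors $u_N$ and $u_A$ are equivariant, so (3) gives $\|u\|_\infty=o(1)$. This proves (i).

For (ii), let $J^+\supseteq J$ have size $q$. Given $X$, the error $\xi_j$ is centred Gaussian. Its variance is $\sigma^2$ divided by the squared distance from column $j$ to the span of the columns in $J_0\setminus\{j\}$. Enlarging $J_0$ to $J^+$ can only increase this variance, so Lemma H.3(b) bounds it by $(1+o(1))\sigma_O^2$. A union bound finishes the proof. ∎

## C Proof of Theorem 3.2

**Part (i).** Use standard units with $m=n$, so that $b^2\le2(1-\gamma)^2v\log(q\rho_1)$. Put $\pi=q/(2p)$ and $\ell=\lfloor p\rho_1/L^3\rfloor$.

Dropping the conditioning in $\Pi_b$ costs a factor of at most $2$. We may assume that the rule deletes one term at a time and makes at least $\ell$ deletions. Since $\ell\le p-q$, it suffices to bound the probability that the first $\ell$ deleted terms are all inactive.

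*Step 1: what the rule sees.* After deleting a set $D$, the fit is
$$\bar\beta-(G^{-1})_{\cdot D}\big((G^{-1})_{DD}\big)^{-1}\bar\beta_D.$$
The residual sum of squares has increased by $n\bar\beta_D^\top((G^{-1})_{DD})^{-1}\bar\beta_D$. Its initial value is independent of $(\beta,G,\delta)$, so we count that value as part of the rule's randomness.

For an ordered list $D$ and $j\notin D$, let $E_{D,j}$ be the event that $\beta_D=0$ and the first deletions are $D$ followed by $j$. This event is determined by $\beta_D$, $\bar\beta$, the vectors $G^{-1}e_i$ for $i\in D$, and the rule's randomness. Comparing the densities of $\bar\beta$ under $\beta_j=\pm b$ and $\beta_j=0$ gives
$$\Pr(E_{D,j},\beta_j\ne0)=\frac{\pi}{1-\pi}\,\mathbb E\big[\mathbf 1\{E_{D,j},\beta_j=0\}\,\Lambda_j(G)\big],\tag{4}$$
where $\Lambda_j(G)=\cosh\big(b(G\delta)_j\big)\,e^{-b^2G_{jj}/2}$.

Let $P$ be the projection onto $U_D=\operatorname{span}\{\delta,\ e_i,\ G^{-1}e_i:i\in D\}$. Let $O$ be Haar among the orthogonal maps that fix $U_D$ pointwise. Apply Lemma H.2 to the group that fixes the $e_i$, $i\in D$. It shows that replacing $G$ by $OGO^\top$ preserves the joint law. The replacement also leaves $E_{D,j}$ unchanged. So in (4) we may replace $\Lambda_j(G)$ by $\mathbb E_O\Lambda_j(OGO^\top)$.

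*Step 2: a regular event.* Outside an event of probability $\zeta=e^{-cL^2}$, the conclusions of Lemma H.3(a) hold, and for all $|D|<\ell$ and $j\notin D$,
$$\|Pe_j\|^2=o(1/v),\qquad\|(I-P)z\|^2\ge p\Big(1-\frac{1+o(1)}v\Big).\tag{5}$$

For the first bound, write $U_D$ as the orthogonal sum of $\mathbb R^D$ and a subspace of $\mathbb R^{D^c}$. That subspace has dimension at most $\ell$ and a rotation-invariant law. Concentration on the sphere gives $\|Pe_j\|\le C\sqrt{\ell L/p}$, except with probability $e^{-3\ell L}$. We take a union bound over $(D,j)$ and use $\ell L/p\le\rho_1/L^2=o(1/v)$.

For the second bound, let $P'$ project onto $\operatorname{span}\{e_i,G^{-1}e_i:i\in D\}$. This space depends only on $G$ and grows with $D$. Lemma H.1(b), applied given $G$ with $k=\ell$, yields
$$\|P'z\|^2\le C\ell L=o(p/v),\qquad\|P'\delta\|^2\le C\ell L/\rho_1=o(p).$$
With Lemma H.3(a), this gives
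$$\|Pz\|^2=\|P'z\|^2+\frac{\langle z,(I-P')\delta\rangle^2}{\|(I-P')\delta\|^2}=(1+o(1))\frac pv.$$
Since $\|z\|^2=p+O(L\sqrt p)=p+o(p/v)$, we obtain (5).

*Step 3: averaging over $O$.* Work on the regular event. Write $O^\top e_j=Pe_j+\|(I-P)e_j\|\,\theta$. Here $\theta$ is uniform on the unit sphere of $U_D^\perp$, a space of dimension $d\ge p-2\ell$. Let $x/\sqrt d$ be the component of $\theta$ along $(I-P)z$. Then
$$(OGO^\top\delta)_j=\langle Pe_j,z\rangle+sx,\qquad s=\frac{\|(I-P)e_j\|\,\|(I-P)z\|}{\sqrt d}.$$
By (5), $s^2\ge1-(1+o(1))/v$. Also $s\le2$.

Restrict to $|x|\in[bs,bs+1]$, with $x$ of the same sign as $\langle Pe_j,z\rangle$. On this range the cosh is at least $e^{bs|x|}/2$. Moreover $x^4/d\le Cv^2L^2/p=o(1)$. So the density of $x$, which is proportional to $(1-x^2/d)^{(d-3)/2}$, is at least $ce^{-x^2/2}$.

Given $x$, the rest of $\theta$ is centred and isotropic in dimension $d-1$. Therefore
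$$\mathbb E_O\big[(OGO^\top)_{jj}\mid x\big]\le C\Big(\|Pe_j\|^2+\frac{x^2}d\Big)+\frac{\operatorname{tr}G}{d-1}\le1+o(1/v).$$
Apply Jensen's inequality given $x$, and use $bs|x|-x^2/2\ge(b^2s^2-1)/2$. This yields
$$\mathbb E_O\Lambda_j(OGO^\top)\ge c\exp\Big(\frac{b^2}2\big(s^2-1-o(1/v)\big)\Big)\ge c\exp\Big(-\frac{(1+o(1))b^2}{2v}\Big)\ge(q\rho_1)^{-(1-\gamma)}.$$

*Step 4: iteration.* Let $P_t$ be the probability that the first $t$ deleted terms are inactive, and put $\alpha=\pi(q\rho_1)^{-(1-\gamma)}$. Summing (4) over $|D|=t-1$ and $j\notin D$ gives
$$P_{t-1}-P_t\ge\alpha(P_t-\zeta).$$
Hence $P_\ell\le\zeta+(1+\alpha)^{-\ell}$. Since $\ell\alpha\ge(q\rho_1)^\gamma/(4L^3)\ge p^c$, part (i) follows.

**Part (ii).** By Lemma H.3(a) and a union bound, $\max_{j\in J}|\delta_j|\le(1+\gamma/2)\sigma_Ft_q$ with probability at least $1-p^{-c}$. Every active term then has $|\bar\beta_j|\ge\gamma\sigma_Ft_q/2>\lambda_1$, so $J\subseteq S$.

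By Lemma 3.1, inactive terms of $S$ have $|\hat\beta_j|\le(1+\gamma/4)\sigma_Ot_p$, and active terms have $|\hat\beta_j|\ge(1+3\gamma/4)\sigma_Ot_p$. The threshold $\lambda_2$ separates them. ∎

## D Proof of Theorem 4.1

A superscript $(k)$ refers to replicate $k$, and $\xi_j$ is the full-data oracle error. Put $u=\gamma\sigma_Ot_p/8$, so that $\lambda_2=\sigma_Ot_p+4u$. We show that the following hold with probability at least $1-p^{-c}$.

* **(E1)** $|\hat\beta_j^{(k)}-\beta_j-\xi_j^{(k)}|\le u$ for all $k$ and all $j\in S^{(k)}$.
* **(E2)** $|\xi_j|\le\sigma_Ot_p+u$ for all $j$, and $|\xi_j|\le\sigma_Ot_q+u$ for all $j\in J$.
* **(E3)** For each $j$, at most $k_0$ replicates have $|\xi_j^{(k)}-\xi_j|>u$.
* **(E4)** Each $j$ belongs to $S^{(k)}$ for at least $\eta B/2$ replicates.

(E1) and (E2) follow from Lemma 3.1 and a union bound, since $B=p^{o(1)}$.

For (E3), apply Lemma H.4 with $T=J_0\cup\{j\}$. Here $(\Sigma_{TT}^{-1})_{jj}\le C$, because either $T=\{j\}$ or $\rho_1\ge c_0$. At the cost of a factor $2$, we may treat the differences $\xi_j^{(k)}-\xi_j$ as independent centred Gaussians of variance at most $C\sigma_O^2$. Each exceeds $u$ in absolute value with probability at most $p^{-c}$. So (E3) fails for $j$ with probability $O(p^{-3})+2(Bp^{-c})^{k_0}$. This is $O(p^{-3})$ for a large constant $k_0$.

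For (E4), apply Lemma H.4 to the full library, and also condition on $\bar\beta$. At the cost of a factor $2$, the differences $\bar\beta_j^{(k)}-\bar\beta_j$ are independent centred Gaussians of variance
$$(1+o(1))\frac{\sigma^2}{h}\cdot\frac{n-m}{(m-p)(n-p)}\ge\frac{c_0}2\Big(\frac{\lambda_1}\tau\Big)^2.$$
A shift can only decrease the Gaussian mass of a centred interval. Whatever the value of $\bar\beta_j$, each replicate therefore retains $j$ with probability at least
$$\Pr\big(|\mathcal N(0,1)|>\tau\sqrt{2/c_0}\big)\ge\eta.$$
By Chernoff's bound, (E4) fails for $j$ with probability $O(p^{-3})+2e^{-\eta B/8}=O(p^{-3})$. Union bounds over $j$ give (E3) and (E4).

Now fix $j$, and take a replicate with $j\in S^{(k)}$ that is not one of the exceptions in (E3). If $j$ is inactive, then $|\hat\beta_j^{(k)}|\le\sigma_Ot_p+3u<\lambda_2$. If $j$ is active, then
$$|\hat\beta_j^{(k)}|\ge(1+\gamma)\sigma_O(t_p+t_q)-\sigma_Ot_q-3u\ge\sigma_Ot_p+5u>\lambda_2.$$
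So an inactive term receives at most $k_0$ votes, and an active term receives at least $\eta B/2-k_0\ge\eta B/3$. ∎

## E Proof of Proposition 4.2

As in Appendix B, $\delta=(1+o(1))\sigma_Fg$ with $g\sim\mathcal N(0,I_p)$. Let $j$ maximize $\bar\beta$ over the inactive terms, and let $i$ minimize it over the active terms. With probability tending to one,
$$\bar\beta_j=(1+o(1))\sigma_Ft_p,\qquad\bar\beta_i=\big(1-\gamma(1+\sqrt a)+o(1)\big)\sigma_Ft_p.$$
The constant in the second expression lies in $(0,1-\gamma)$.

Given $X$ and the subsets, the differences $\bar\beta^{(k)}-\bar\beta$ are independent of $\bar\beta$, and their coordinates have variance at most $C\sigma_F^2$ (Lemma H.4). Since $B=p^{o(1)}$, with probability tending to one their coordinates $i$ and $j$ are $o(\sigma_Ft_p)$ for all $k$.

So $|\bar\beta_j^{(k)}|\ge(1+\gamma/2)|\bar\beta_i^{(k)}|$ in every replicate, and likewise on the full data. The column norms agree up to a factor $1+o(1)$. Hence the inactive term $j$ is selected whenever the active term $i$ is, and the output cannot equal $J$.

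The last claim follows from a union bound, using the threshold $(1+\gamma/2)\sigma_Ft_p$. ∎

## F Proof of Theorem 4.3

We prove (i) here. Part (ii) is proved in Appendix G.

Use standard units and consider one replicate, in which $\delta\sim\mathcal N(0,2G^{-1})$, $z=G\delta$ and $S=\{i:|\bar\beta_i|>\tau\}$. Write $\hat\beta(T)$ for the fit on $T$, and put
$$F_j=\hat\beta_j(S\cup\{j\})-\beta_j-z_j.$$
We show that $\|F_j\|_{L^r}\le C$ for $r=\lceil L\rceil$. Note that $\mathbb EF_j=0$, because $(\beta,\delta)\mapsto(-\beta,-\delta)$ preserves the law and negates $F_j$.

**Step 1: a moment inequality.** Write $\delta=g+\delta^\circ$, where $g\sim\mathcal N(0,c_0I)$ and $\delta^\circ$ is an independent Gaussian vector with bounded covariance. Let $F_j^i$ be the value of $F_j$ after resampling $(\beta_i,g_i)$. Put $W=\sum_i\mathbb E'(F_j-F_j^i)^2$, where $\mathbb E'$ averages over the resampled values.

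The moment Efron–Stein inequality [21, Thm. 2], applied given $\delta^\circ$, states that
$$\|F_j-\bar F\|_{L^r}\le C\sqrt r\,\|W^{1/2}\|_{L^r},\qquad\bar F=\mathbb E[F_j\mid\delta^\circ].$$
Differentiating the Gaussian density gives $\partial_i\bar F=\mathbb E[(F_j-F_j^i)g_i\mid\delta^\circ]/c_0$. Hence $\|\nabla\bar F\|^2\le\mathbb E[W\mid\delta^\circ]/c_0$. Pisier's inequality [22] states that $\|\bar F-\mathbb E\bar F\|_{L^r}\le C\sqrt r\,\big\|\|\nabla\bar F\|\big\|_{L^r}$. Together these give
$$\|F_j\|_{L^r}\le C\sqrt L\,\|W^{1/2}\|_{L^r}.\tag{6}$$

**Step 2: the effect of one coordinate.** Let $T=S\cup\{j\}$ and $w=G_{TT}^{-1}e_j-e_j$, padded with zeros. The vector $\phi=G(e_j+w)-e_j$ vanishes on $T$, and
$$F_j=\langle Gw,\delta\rangle+\langle\phi,\beta\rangle,\qquad\|w\|^2\le C\Big(L^{-6}+\sum_{i\in S\setminus\{j\}}G_{ij}^2\Big).$$

Put $Y=\tau+\max_l(|F_l|+|z_l|+|\delta_l|+|g_l|)$. By definition, $|\hat\beta_i(S\cup\{i\})-\bar\beta_i|\le Y$ for all $i$. We claim that also
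$$|\hat\beta_i(T\cup\{i\})-\bar\beta_i|\le CY\qquad(i\ne j).\tag{7}$$
This is immediate if $j\in S$. If $j\notin S$ and $i\in S$, adding $j$ changes coefficient $i$ by at most $C|\hat\beta_j(T)|\le CY$. If $i,j\notin S$, the two new coefficients on $S\cup\{i,j\}$ are bounded linear combinations of $\hat\beta_i(S\cup\{i\})$ and $\hat\beta_j(S\cup\{j\})$, because the relevant $2\times2$ Schur complement is well conditioned. Both of these are $O(Y)$, which proves (7).

Now resample coordinate $i\ne j$ and mark the new values with primes. The formulas for adding or deleting one regressor give four cases.

| Case | $F_j-F_j^i$ |
|---|---|
| $i\notin S,\ i\notin S'$ | $(Gw)_i(\bar\beta_i-\bar\beta_i')+G_{ij}(\beta_i-\beta_i')$ |
| $i\in S,\ i\in S'$ | $-G_{ij}(g_i-g_i')$ |
| $i\notin S,\ i\in S'$ | $-G_{ij}(g_i-g_i')+\big(G_{ij}+(Gw)_i\big)\hat\beta_i(T\cup\{i\})$ |
| $i\in S,\ i\notin S'$ | $-G_{ij}(g_i-g_i')+w_i\big(\hat\beta_i(T)-\bar\beta_i+\bar\beta_i'\big)/(G_{TT}^{-1})_{ii}$ |

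By (7), in every case
$$|F_j-F_j^i|\le CY\big(|(Gw)_i|+|w_i|\big)+C(Y+|g_i'|)\,|G_{ij}|\,\mathbf 1\{i\in S\cup S'\cup J\cup J'\}.$$
For $i=j$, the change is $(1-G_{jj})(g_j-g_j')$.

If $i\in S'$, then $i\in J'$, or $|g_i'|>\tau/2$, or $|\delta_i^\circ|>\tau/2$. We also have $\sum_iG_{ij}^2\le C$ and $q/p+e^{-c\tau^2}\le L^{-2}$. It follows that $W\le CY^2(L^{-2}+Q)$, where
$$Q=\sum_{i\ne j}G_{ij}^2\big(\mathbf 1\{i\in J\}+\mathbf 1\{|\delta_i|>\tau/2\}+\mathbf 1\{|\delta_i^\circ|>\tau/2\}\big).$$

**Step 3: closing the bound.** We always have $Q\le C$, and we claim that $Q\le3L^{-2}$ except with probability $e^{-cL^4}$.

For the first sum in $Q$, this is Bernstein's inequality, since its mean is $O(q/p)$ and its terms are at most $L^{-6}$. The square root of the second sum is at most $\big(\sum_{i\neq j}G_{ij}^2(|\delta_i|-\tau/4)_+^2\big)^{1/2}$. This is an $L^{-3}$-Lipschitz function of $\delta$ with mean at most $Ce^{-c\tau^2}$, so Gaussian concentration applies. The third sum is treated in the same way.

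The formula for $F_j$ gives $Y\le C(\tau\sqrt p+\|\delta\|+\|g\|)$, so $\|Y\|_{L^{2r}}\le p$. By Cauchy–Schwarz on the exceptional event, $\|W^{1/2}\|_{L^r}\le C\|Y\|_{L^r}/L$.

Let $\mu=\max_j\|F_j\|_{L^r}$, which is finite. Since $p^{1/r}\le e$, we have $\|Y\|_{L^r}\le C(\mu+\sqrt L)$. So (6) becomes
$$\mu\le CL^{-1/2}(\mu+\sqrt L),$$
and hence $\mu\le C$. Markov's inequality gives $\max_j|F_j|\le C$ except with probability $p^{-2}$.

**Step 4: the vote.** Put $\xi_j=X_j^\top\epsilon/n$ and $\xi_j^{(k)}=X_j^\top(\epsilon+\epsilon^{(k)})/n$, and read $\sigma_O$ as $\sigma/\sqrt n=1$. Step 3 gives (E1). A union bound gives (E2), because $J$ is independent of $\epsilon$ and $\mathbb E|J|\le q$.

The perturbations are now exactly independent across replicates. Their variances are $G_{jj}\le2$ in (E3) and $(G^{-1})_{jj}\ge1/2$ in (E4). The rest of Appendix D applies unchanged. ∎

## G Proof of Theorem 5.1

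**Part (i).** The classes $\mathcal B(q,b)$ are nested. So we may take $b=(1-\gamma)b_{\rm opt}$ with $\gamma$ small enough that $\kappa=(1-\gamma)(1+\sqrt a)$ satisfies $|1-\kappa|<\sqrt a$.

Let $q_1=\lceil q/L\rceil$, and fix a set $T$ of size $q-q_1$. Draw $\beta_T$ uniformly from $[b,b+\Lambda]^T$. Outside $T$, draw independent uniform signs $s_j$, and set $\beta_j=bs_j$ independently with probability $\pi=q_1/(2p)$, and $\beta_j=0$ otherwise. Reveal the signs and $\Sigma$ to the estimator. The event $|J|\le q$ has probability tending to one, so conditioning on it is harmless.

The coefficient vector of $y$ on $X_T$ equals $\beta_T$ plus a term that does not involve $\beta_T$. For fixed $p$, as $\Lambda\to\infty$, it becomes independent in total variation of $\Sigma$, $X$, the signs, $\beta_{T^c}$ and $\epsilon$. Choose $\Lambda$ so large that discarding it changes the best success probability by at most $1/p$. What remains of $y$ is its projection orthogonal to $X_T$.

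In standard units, the remaining regression has Gram matrix $R$, the Schur complement of $G_{TT}$, and score $z'\sim\mathcal N(0,R)$. Lemmas H.3(b) and H.1(a) give $R_{jj}=(1+o(1))/\sigma_O^2$ and $R_{ij}=o(1)$ for $i\ne j$. By Slepian's inequality, with probability tending to one some inactive $j$ has $s_jz_j'\ge(1-o(1))t_p/\sigma_O$.

Adding this $j$ to the true model multiplies its posterior probability by
$$\frac{\pi}{1-\pi}\exp\Big(bs_jz_j'-\frac{b^2R_{jj}}2\Big)\ge p^{\,a-(1-\kappa)^2-o(1)}\to\infty.$$
So the posterior probability $\Pi(J)$ of the true model tends to zero in probability. For any estimator $\tilde J$ and any $t>0$, we have $\Pr(\tilde J=J)\le\Pr(\Pi(J)>t)+t$. This proves (i).

The same argument with $T=\emptyset$, $R=G$ and $\sigma_O=\sigma/\sqrt n$, and without conditioning the prior, proves Thm. 4.3(ii).

**Part (ii).** The expected posterior probability of $\hat J$ equals $\Pr(\hat J=J)$, so Thm. 4.1 applies. ∎

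## H Technical lemmas

We use three standard facts [23].

* A 1-Lipschitz function on the unit sphere of $\mathbb R^d$ deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$.
* For $g\sim\mathcal N(0,I)$, we have $|g^\top Mg-\operatorname{tr}M|\le C(\|M\|_F\sqrt t+\|M\|t)$ with probability at least $1-2e^{-t}$ (Hanson–Wright).
* The singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-ct^2}$.

**Lemma H.1.**

*(a) Let the law of a $d\times d$ matrix $M$ be invariant under orthogonal conjugation. For a fixed unit vector $u$,*
$$\Pr\big(|u^\top Mu-\operatorname{tr}M/d|>t\|M\|\big)\le2e^{-cdt^2}.$$
*If $M$ is symmetric and $cp\le d\le p$, then with probability at least $1-p^{-2}$ every nonempty index set $U$ satisfies*
$$\|M_{UU}-(\operatorname{tr}M/d)I\|\le C\|M\|\sqrt{x\log(e/x)},\qquad x=|U|/p.$$

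*(b) Let $w\sim\mathcal N(0,\Gamma)$. For each $U\subseteq\{1,\dots,p\}$ of size $k$, let $P_U$ be a fixed projection of rank at most $2k$. With probability at least $1-(ep/k)^{-3k}$, all these sets satisfy $\|P_Uw\|^2\le C\|\Gamma\|k\log(ep/k)$.*

*Proof.* By invariance we may replace $u$ by an independent uniform unit vector $\theta$, and $\theta^\top M\theta$ is $2\|M\|$-Lipschitz. For the second claim, take a $1/4$-net of size $9^k$ on each of the at most $(ep/k)^k$ coordinate spheres of $k$ coordinates, and use a union bound. Part (b) is Hanson–Wright with a union bound. ∎

**Lemma H.2.** *Let the law of $Y$ be invariant under a compact group, and let $\varphi$ be an equivariant map. Given $Y$, draw $O$ from Haar measure on a closed subgroup of the stabilizer of $\varphi(Y)$, chosen measurably from $\varphi(Y)$. Then $OY$ has the law of $Y$.*

*Proof.* First take the whole stabilizer $\mathcal O_y$ of $\varphi(y)$. For bounded $f$, put $\bar f(y)=\int_{\mathcal O_y}f(oy)\,do$. Since $\mathcal O_{gy}=g\mathcal O_yg^{-1}$, we have $\bar f(gy)=\int_{\mathcal O_y}f(goy)\,do$. Averaging over Haar $g$ gives $\int\bar f(gy)\,dg=\int f(gy)\,dg$. Hence $\mathbb E\bar f(Y)=\mathbb Ef(Y)$.

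Now let $O'$ be Haar on a subgroup, and let $O$ be Haar on the whole stabilizer, independently given $Y$. Then $O'O$ is Haar on the stabilizer and $\varphi(OY)=\varphi(Y)$. So $O'Y$, $O'OY$ and $Y$ have the same law. ∎

**Lemma H.3.** *We have $\max\{h,\,1-q\rho_p/p\}\le\omega\le1$, so $\omega\ge c$ under (A.4). Each of the following holds with probability at least $1-e^{-cL^2}$.*

*(a) For $m\ge(1+c_0)p$ rows, in standard units, $c\rho_1I\preceq G\preceq CI$. For all $j$, the quantities $\Sigma_{jj}$, $G_{jj}$, $h(\Sigma^{-1})_{jj}$ and $(G^{-1})_{jj}/v$ are $1+o(1)$. Both $\operatorname{tr}G$ and $\|z\|^2$ equal $p+O(L\sqrt p)$. Moreover $\|\delta\|^2=(1+o(1))pv$ and $\langle z,\delta\rangle=(1+o(1))p$.*

*(b) Let $T$ be fixed with $q-o(p)\le|T|\le q$. For every $j$, the squared distance from column $j$ of the full matrix $X$ to the span of the columns in $T\setminus\{j\}$ is $(1+o(1))(n-q)\omega$.*

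*Proof.* (a) The singular value bound gives $c\Sigma\preceq G\preceq C\Sigma$. Lemma H.1(a) gives the diagonals of $\Sigma$ and $\Sigma^{-1}$, because $L/(\rho_1\sqrt p)\to0$. Given $\Sigma$, the variables $mG_{jj}/\Sigma_{jj}$ and $m(\Sigma^{-1})_{jj}/(G^{-1})_{jj}$ are $\chi^2_m$ and $\chi^2_{m-p+1}$. The remaining claims follow from Hanson–Wright.

(b) Let $\Sigma^U$ be the conditional covariance of a row given its coordinates in $U$. Then $\operatorname{tr}\Sigma^U$ has the law of $p-\operatorname{tr}(DP)$. Here $D=\operatorname{diag}(\rho_i)$, and $P$ projects onto the span of $|U|$ independent vectors $D^{1/2}g_i$ with $g_i\sim\mathcal N(0,I_p)$.

Adding or removing one of these vectors changes the trace by at most $\rho_p$. For $|U|=q$, its mean is $(p-q)\omega$, which gives $\omega\ge1-q\rho_p/p$. For $j\notin U$ we also have $1/(\Sigma^{-1})_{jj}\le\Sigma^U_{jj}\le\Sigma_{jj}$. Taking expectations and using Jensen's inequality gives $h\le\omega\le1$.

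Now take $U=T\setminus\{j\}$. The bounded differences inequality gives $\operatorname{tr}\Sigma^U=(p-q)\omega+o(p)$. The restriction of $\Sigma^U$ to $U^c$ has a conjugation-invariant law, so $\Sigma^U_{jj}=\omega+o(1)$ by Lemma H.1(a). Finally, the squared distance is $\Sigma^U_{jj}$ times a $\chi^2_{n-|U|}$ variable. ∎

**Lemma H.4.** *Assume (B.1) and $B=p^{o(1)}$. Fix a set $T$ of $d$ columns and $j\in T$. Regress the noise on $T$, and let $\Delta_k$ be the coefficient of $j$ on the rows $I_k$ minus its coefficient on all rows. Put*
$$s^2=\sigma^2(\Sigma_{TT}^{-1})_{jj}\Big(\frac1{m-d}-\frac1{n-d}\Big).$$
*Condition on $\Sigma$, $X$ and the subsets. Then $(\Delta_1,\dots,\Delta_B)$ is centred Gaussian and independent of $X_T^\top\epsilon$. Outside a conditioning event of probability $p^{-3}$, its variances are $(1+o(1))s^2$, and its density is at most twice that of $B$ independent $\mathcal N(0,(1+p^{-1/6})s^2)$ variables.*

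*Proof.* Write $X_T=Z\Sigma_{TT}^{1/2}$, where $Z$ has standard Gaussian rows $\zeta_i$, and put $w=\Sigma_{TT}^{-1/2}e_j$. By scaling, take $\|w\|=1$.

The subsample and full-data coefficients are $\langle a_k,\epsilon\rangle$ and $\langle a_0,\epsilon\rangle$, where $Z^\top a_k=Z^\top a_0=w$ and $a_0$ lies in the column space of $Z$. So $a_k-a_0$ is orthogonal to that space. This gives the independence, and also
$$\operatorname{Cov}(\Delta_k,\Delta_l)=\sigma^2\big(\langle a_k,a_l\rangle-\|a_0\|^2\big).$$

Write $\simeq$ for equality up to a factor $1+O(n^{-1/5})$, with failure probability at most $n^{-10}$. The variables $\|a_0\|^{-2}$ and $\|a_k\|^{-2}$ are $\chi^2_{n-d+1}$ and $\chi^2_{m-d+1}$. Hence $\|a_0\|^2\simeq1/(n-d)$ and $\|a_k\|^2\simeq1/(m-d)$. We claim that
$$\langle a_k,a_l\rangle\simeq1/(n-d)\qquad(k\ne l).\tag{8}$$

Let $A_k$ and $A_{kl}$ be the sums of $\zeta_i\zeta_i^\top$ over $I_k$ and over $I_k\cap I_l$. Then $\langle a_k,a_l\rangle=w^\top Qw$ with $Q=A_k^{-1}A_{kl}A_l^{-1}$. The overlap satisfies $r=|I_k\cap I_l|\simeq m^2/n$.

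If $d\le\sqrt n$, the matrices $A_k/m$, $A_l/m$ and $A_{kl}/r$ are all $I+O(n^{-1/4})$, and (8) follows.

Let $d>\sqrt n$. The eigenvalues of $A_k$ and $A_l$ are of order $n$, also after one row is removed. Since $\|Q\|\le C/n$, Lemma H.1(a) gives $w^\top Qw=\operatorname{tr}Q/d+O(n^{-6/5})$.

Put $t=\operatorname{tr}(A_l^{-1}A_k^{-1})\asymp d/n^2$ and $\vartheta=1-d/m$. For $i\in I_k$, the Sherman–Morrison formula gives
$$A_k^{-1}\zeta_i=(1-\zeta_i^\top A_k^{-1}\zeta_i)\,(A_k-\zeta_i\zeta_i^\top)^{-1}\zeta_i.$$
The scalar factor has a $\mathrm{Beta}(\frac{m-d}2,\frac d2)$ law, so it is $\simeq\vartheta$. Removing row $i$ changes $t$ by $O(n^{-2})$. Hanson–Wright in $\zeta_i$ now gives
$$\zeta_i^\top A_l^{-1}A_k^{-1}\zeta_i\simeq\begin{cases}\vartheta^2t,&i\in I_k\cap I_l,\\ \vartheta t,&i\in I_k\setminus I_l.\end{cases}$$

The sum of these terms over $I_k\cap I_l$ is $\operatorname{tr}Q$. Their sum over $I_k$ is $\operatorname{tr}A_l^{-1}\simeq d/(m-d)$. Therefore
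$$\frac{\operatorname{tr}Q}d\simeq\frac1{m-d}\cdot\frac{r\vartheta}{r\vartheta+m-r}\simeq\frac1{n-d},$$
which proves (8).

By (B.1), $1/(m-d)-1/(n-d)\asymp1/n$. So the covariance matrix of the $\Delta_k$ is $s^2(I+E)$ with $\|E\|\le CBn^{-1/5}\le p^{-1/6}$. The density ratio is at most $\big((1+p^{-1/6})/(1-p^{-1/6})\big)^{B/2}\le2$. ∎
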